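\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bOmega}{{\bm{\Omega}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Uniform-in-time convergence of dynamical replica theory for disordered Ising ferromagnets on finitely connected random graphs in a generic field}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Glauber dynamics of Ising spins on finitely connected random graphs whose degrees have moments of all orders, starting from independent spins. The bonds are random and ferromagnetic, the random fields may have either sign, and both take finitely many values. At any positive temperature, and for every uniform field outside a closed set of measure zero, we prove two results. First, the infinite system does not age, and relaxes to a single linearly stable solution of the replica symmetric cavity equations. Second, the predictions of dynamical replica theory converge to the true dynamics, uniformly in time, as the range of the order parameters grows. For $N$ spins the agreement lasts for times exponential in $N$.
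\end{abstract}

\maketitle

Dynamical replica theory (DRT) closes the evolution equations for a set of macroscopic observables by assigning equal probability to all microstates that share their values \cite{CS,LCS}. It was brought to finitely connected ferromagnets in \cite{SW}, and to graphs with random bonds and degrees by Hatchett, P\'erez Castillo, Coolen and Skantzos \cite{HPCS}; see also \cite{MC}. Two questions emerge from \cite{HPCS}. With two observables the theory relaxed much too fast in a cold, heterogeneous ferromagnet, and it was proposed that more observables would improve it systematically. It was also noted that the flow might enter a glassy region on its way to a replica symmetric (RS) equilibrium. Both questions concern long times, whereas general limit theorems for dynamics on sparse graphs cover bounded times \cite{GR}. Even ferromagnets are difficult here, since a cold tree has uncountably many pure Gibbs states. Convergence to the plus phase is known, with rates, on regular trees and random regular graphs when the initial bias is large enough \cite{CM,GSS,LS,PS}. With random fields, a spin-glass phase has been excluded in equilibrium \cite{KRZ,Cha}, but this does not determine where a quench ends. In this letter we show, for disordered ferromagnets in a generic field, that the true dynamics ends in an RS state and that DRT is systematically improvable over the whole time axis. Neither high temperature nor a large initial bias is needed.

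We take $N$ spins $s_i=\pm1$ on a graph obtained by pairing half-edges uniformly at random. The empirical law of the degrees $k_i$ converges to $p(k)$, with mean $c>0$, and $N^{-1}\sum_ik_i^q$ stays bounded for every $q$. Statements that hold with probability tending to one then carry over to simple graphs with these degrees \cite{Jan}, and so to Poisson graphs. The Hamiltonian, in which we absorb the inverse temperature, is
\begin{equation}
H(\bs)=-\sum_{\langle ij\rangle}J_{ij}s_is_j-\sum_i(\theta+\theta_i)s_i .
\end{equation}
The bonds $J_{ij}\geq0$ and the fields $\theta_i\in\mathbb{R}$ are drawn independently from two finitely supported laws. We write $J>0$ for the largest bond and $\lambda=\tanh J$. Each spin is redrawn at rate one from its conditional Boltzmann law, and $K_i$ denotes this update. The initial spins are i.i.d., with any mean $m_0\in[-1,1]$.

Our order parameter $\bOmega_r(\bs)$ is the empirical distribution of the neighbourhoods of radius $r$, with their bonds, fields and spins. Already $\bOmega_1$ determines the magnetization $m$, the energy $e=H/N$ and the joint distribution of spins and local fields. By \emph{DRT at level $r$} we mean the process in which, after every update, $\bs$ is replaced by a uniformly chosen state with the same $\bOmega_r$. Then $\bOmega_r$ is a Markov chain whose rates are the equipartitioned averages of the true ones. This is the closure of \cite{CS,HPCS}, with the averages evaluated exactly. Level $r=\infty$ stands for the true dynamics, with no replacement.

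Locally the graph converges to a random tree $\T$ with root $o$. The root has degree law $p$, and every other vertex has $k-1$ children with probability $kp(k)/c$; their mean number is $\tilde c$. Let $P_t$ be the Glauber semigroup on $\T$. Let $\mu_t$ be the joint law of the tree and the spins at time $t$, with magnetization $m_t$ and energy $e_t$. Belief propagation acts on messages $u_{i\to j}\in[-J,J]$ by
\begin{equation}
(\Phi_\theta u)_{i\to j}=f_{ij}\Big(\theta+\theta_i+\sum_{k\in\partial i\setminus j}u_{k\to i}\Big),\qquad f_{ij}(h)=\atanh(\tanh J_{ij}\tanh h).
\end{equation}
Note that $0\le f'_{ij}\le\lambda$. A \emph{solution} $u=\Phi_\theta u$ defines a Gibbs measure $\nu_u$, in which the messages entering a finite subtree act as boundary fields. We also write $\nu_u$ for the joint law with the tree. The \emph{branch} of $i\to j$ consists of the bond $J_{ij}$ and everything on the side of $i$. A \emph{cavity function} is a family of messages in which each is the same measurable function of its own branch. Solutions of this form, which we call cavity solutions, solve the RS equations. For the top edge $a$ of a random branch put
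\begin{equation}
\chi_n=\E\sum_bD_{ab},\qquad D_{ab}=\partial(\Phi_\theta^nu)_a/\partial u_b ,
\end{equation}
where $b$ runs over the edges $n$ steps behind $a$. A cavity solution is \emph{stable} if $\sum_n\chi_n<\infty$.

\begin{theorem}
Fix the degree, bond and field laws and $m_0$. There is an open set $\Theta\subset\mathbb{R}$, whose complement has measure zero, such that for $\theta\in\Theta$ we have $\mu_t\to\nu_u$ for a stable cavity solution $u$. Moreover $\E\,s_o(t)s_o(t')\to\E\langle s_o\rangle_{\nu_u}^2$ whenever $t\to\infty$ and $t'-t\to\infty$.
\end{theorem}

\begin{theorem}
Suppose that $\mu_t\to\nu_u$ for a stable cavity solution $u$, as is the case for $\theta\in\Theta$. For every $\eta>0$ there are $r_0<\infty$ and $\gamma>0$ such that, at each level $r_0\le r\le\infty$,
\begin{equation}
\sup_{0\le t\le\exp(\gamma N)}\big(|m(\bs(t))-m_t|+|e(\bs(t))-e_t|\big)\le\eta
\end{equation}
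with probability tending to one as $N\to\infty$.
\end{theorem}

Exceptional fields do occur. If $\theta=\theta_i=m_0=0$, symmetry leaves $u=0$ as the only candidate for the limit, and it is unstable when $\tilde c\,\E\tanh J_{ij}\ge1$. The limit in Theorem 1 need not be the equilibrium state, since it may be metastable.

The central observation is that on a random graph a small increase of the field absorbs any sufficiently sparse set of errors. This orders the late states at different fields, even when they are observed at unrelated times, and leads to Theorem 1. The continuity argument involved is related to overlap gap arguments \cite{GS,HS}, and its conclusion resembles generic convergence for monotone flows \cite{Hir}. For Theorem 2 we show that $\nu_u$ attracts \emph{every} microstate with nearly the right local statistics, so that closure errors cannot accumulate.

\medskip
We begin by recording what the tree inherits from the finite graph. Choose sets $\cG_N$ of weighted graphs, of probability tending to one, such that every sequence $G_N\in\cG_N$ converges locally to $\T$, obeys the counting bound of Lemma 5 below, and has the following property.
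\begin{itemize}
\item[(S)] For each $\kappa>0$ there is $\sigma>0$ such that, for large $N$, any $n\le\sigma N$ vertices span at most $(1+\kappa)n$ edges.
\end{itemize}
To see that (S) is typical, note that by H\"older's inequality $n$ vertices carry at most $V=CN(n/N)^{1-1/q}$ half-edges. They span $\ell=\lceil(1+\kappa)n\rceil$ or more edges with probability at most $(CV^2/\ell N)^\ell$. For $q$ large the union bound is $\sum_{n\le\sigma N}[C(n/N)^{\kappa/2}]^n$, which tends to zero for small $\sigma$. Here and below $C$ is a constant that may change from line to line.

Suppose that vertices and directed edges carry marks in a compact metric space. We call a law of the marked tree \emph{realizable} if, along a subsequence, it is the local limit of graphs $G_N\in\cG_N$ with deterministic marks. We use the following standard properties of local limits.
\begin{itemize}
\item The realizable laws form a compact set. Since the law of $\T$ is fixed, the expectation of a function of size $O(1+k_o)$ is continuous on this set if the function is measurable in $\T$ and continuous in the marks within a fixed distance of $o$.
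\item Realizability is preserved when we add marks that are measurable equivariant functions of the tree, the old marks and i.i.d.\ vertex noise. For continuous local functions this is the law of large numbers, and the general case follows by approximation.
\item The mass transport identity $\E\sum_jg(o,j)=\E\sum_jg(j,o)$ holds \cite{AL}.
\end{itemize}
For edge marks we put $\|x\|=\E\sum_{j\in\partial o}|x_{j\to o}|$. Let $\cM$ be the set of realizable laws of spins. Enumerate as $g_1,g_2,\ldots$ the indicators that a ball around the root is a given finite tree with given bonds, fields and spins, and set $d(\mu,\mu')=\sum_n2^{-n}|\mu(g_n)-\mu'(g_n)|$. By compactness, the full empirical distribution $\bOmega(\bs)$ of neighbourhoods is within $o(1)$ of $\cM$, uniformly over $\cG_N$ and over $\bs$.

\begin{lemma}
The map $(\mu,t)\mapsto\mu P_t$ is a continuous flow on $\cM$. Given $T$ and $\eta>0$, there are $r_0$ and $\delta,\gamma>0$ such that the following holds for large $N$ at all levels $r\ge r_0$. If $\mu\in\cM$ and $d(\bOmega(\bs(0)),\mu)\le\delta$, then $\sup_{t\le T}d(\bOmega(\bs(t)),\mu P_t)\le\eta$ with probability at least $1-\exp(-\gamma N)$.
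\end{lemma}

\begin{pf}
Let $g=g_n$ have radius $\ell<R$. Let $g_{i,\tau}(\bs)$ be the expectation of $g$, centred at $i$, after a time $\tau\le T$ in which only spins within distance $R$ of $i$ are updated. On a tree, a spin at distance $R+1$ can affect $g$ only if $R+1-\ell$ specified vertices are updated in order. The mean total influence of these spins is thus at most
\[
\epsilon_R=c\,\tilde c^{\,R}\,T^{R+1-\ell}/(R+1-\ell)!\ \longrightarrow\ 0\qquad(R\to\infty).
\]
This bound constructs $P_\tau$ and gives $\E\sup_{\bs}|P_\tau g-g_{o,\tau}|\le\epsilon_R$, whence continuity.

Call $i$ \emph{tame} if its ball of radius $2R+2$ is a tree with at most $L$ vertices. Nearly all vertices are tame when $L$ and $N$ are large. The average $A_\tau=N^{-1}\sum_{i\ \rm tame}g_{i,\tau}$ is a function of $\bOmega_{2R+2}$, so replacements at level $r\ge2R+2$ leave it unchanged. In the drift of $A_{\tau-t}(\bs(t))$, the updates within distance $R$ cancel the time derivative, and what remains is at most $\epsilon_R+o(1)$. Jumps have size at most $L/N$ and rate at most $N$. By the exponential martingale inequality, $A_0(\bs(\tau))$ is close to $A_\tau(\bs(0))$, and hence to $\mu P_\tau(g)$, except with exponentially small probability. Apply this to finitely many $g_n$ and a fine grid of times, and use a Poisson tail bound for the number of updates between grid points.
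\end{pf}

Next comes the free energy argument of Holley \cite{Hol}, used on trees in \cite{Shr}. For a law $\pi$ on $\{\pm1\}^N$ with Shannon entropy $S(\pi)$, put
\[
F(\pi)=N^{-1}[\pi(H)-S(\pi)],\qquad \cD(\pi)=N^{-1}\sum_i\mathrm{KL}(\pi\|\pi K_i).
\]
Then $|F|\le C$. Since $F$ is convex and $F(\pi)-F(\pi K_i)=N^{-1}\mathrm{KL}(\pi\|\pi K_i)$, the true dynamics satisfies $\rmd F/\rmd t\le-\cD$. Given $\mu\in\cM$, start the true dynamics from states that realize $\mu$. Along a subsequence its free energy converges for all $t$ to a non-increasing function $\cF(t)$. The continuous function $\Delta(\mu)=\sum_n2^{-n}[\mu(g_n-K_og_n)]^2$ vanishes exactly when the spins are Gibbs distributed given $\T$. Pinsker's inequality and Fatou's lemma give
\begin{equation}
\int_{t_1}^{t_2}\Delta(\mu P_t)\,\rmd t\le\cF(t_1)-\cF(t_2).
\label{eq:diss}
\end{equation}
The integrand is uniformly continuous in $t$, so it tends to zero. Thus every limit point of every orbit in $\cM$ is Gibbs.

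A Gibbs state can be read from its spins. Let $u^0(\bs)_{i\to j}=J_{ij}s_i$ and $u^R(\bs)=\Phi_\theta^Ru^0(\bs)$. These are the messages obtained by freezing the spins at depth $R$. Under any Gibbs measure, reverse martingale convergence shows that they tend almost surely to a solution $u^\infty(\bs)$, and that the law of $\bs$ given its tail $\sigma$-field is $\nu_{u^\infty(\bs)}$ \cite{Geo}.

\medskip
We now compare different fields. For $\epsilon>0$ define $(\Gamma x)_{i\to j}=(\sum_{k\in\partial i\setminus j}x_{k\to i}-\epsilon)_+$. Any two families of messages obey
\begin{equation}
(\Phi_\theta w-\Phi_{\theta+\epsilon}w')_+\le\Gamma\big[(w-w')_+\big].
\label{eq:excess}
\end{equation}

\begin{lemma}
For each $\epsilon>0$ there is $\alpha>0$ such that any realizable sequence of edge marks $x^n\in[0,2J]$ with $x^{n+1}\le\Gamma x^n$ and $\|x^0\|\le\alpha$ tends to zero almost surely.
\end{lemma}

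\begin{pf}
We first show that a realizable $x\le\Gamma x$ vanishes if $\|x\|\le\alpha_0$, for a suitable $\alpha_0>0$. Call $i\to j$ active if $x_{i\to j}>0$. Its source $i$ receives a total exceeding $\epsilon$. By the Markov and Cauchy--Schwarz inequalities, the endpoints of active edges have density at most $C(\|x\|/\epsilon)^{1/2}$. Every active edge has an active predecessor. If it has only one, the value of $x$ there is larger by at least $\epsilon$. So on going backwards we meet an edge with two active predecessors within $L=\lceil2J/\epsilon\rceil$ steps.

Let $Y$ be the union of the doubly infinite paths all of whose edges are active in at least one direction. If $x$ does not vanish, $Y$ has positive vertex density $v$, and edge density $v'\ge v$. Every active predecessor of an active edge of $Y$ lies in $Y$. Hence each edge of $Y$ is joined, through at most $L$ vertices of $Y$-degree two, to a vertex of $Y$-degree at least three. Mass transport gives
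\[
v'\le(L+1)\,\E[\deg_Yo;\ \deg_Yo\ge3]\le3(L+1)\,\E[\deg_Yo-2;\ o\in Y]=6(L+1)(v'-v).
\]
For small $\alpha_0$ this contradicts (S).

In the general case put $y^n=\max_{\ell\le n}x^\ell$, so that $y^n\le y^{n+1}\le\max(x^0,\Gamma y^n)$. The density bound above gives $\|y^{n+1}\|\le\|x^0\|+C(\|y^n\|/\epsilon)^{1/2}$. Choose $0<\alpha_1<\alpha_0$ such that $\|y^n\|\le\alpha_1$ implies $\|y^{n+1}\|\le\alpha_0$. Suppose that $\|y^n\|$ could exceed $\alpha_1$ for arbitrarily small $\|x^0\|$. Taking the first such $n$ and passing to a limit would give a realizable $y\le\Gamma y$ with $\alpha_1\le\|y\|\le\alpha_0$, which is impossible. So for small $\alpha$ the mark $x=\limsup_nx^n$ has norm at most $\alpha_1$. It obeys $x\le\Gamma x$, and therefore vanishes.
\end{pf}

An increase of the field also controls the error made by reading the messages at a finite depth.

\begin{lemma}
Let $w\le w'$ be solutions at fields $\theta$ and $\theta+\epsilon$ on a fixed tree. Then $\langle(u^R(\bs)-w')_+\rangle_{\nu_w}\le C\lambda^R/\epsilon$ on every edge, for $R\geq1$, where $C$ depends only on $J$. The same bound holds for $(w'-u^R(\bs))_+$ if $w'\le w$ is a solution at field $\theta-\epsilon$.
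\end{lemma}

\begin{pf}
Let $\pi$ and $\pi'$ be the Ising measures on the branch of $i\to j$, without $j$ and cut at depth $R$, that correspond to $w$ and $w'$. Then $\rmd\pi'/\rmd\pi\propto\exp\sum_kb_ks_k$ with all $b_k\ge\epsilon$. Let $\phi$ be the $\pi$-expectation of $s_i$ given the spins at depth $R$. It is increasing, and one spin flip changes it by at most $2J\lambda^{R-1}$. For $0\le z\le Z=\epsilon/(J\lambda^{R-1})$ the function $z\phi-\sum_kb_ks_k$ is therefore decreasing. The FKG inequality for $\pi'$ gives
\[
\frac{\rmd}{\rmd z}\log\pi\big(\exp(z\phi)\big)\le\pi'(\phi)\le\pi'(s_i).
\]
Thus $\exp Z[\phi-\pi'(s_i)]$ has $\pi$-mean at most one, and $[\phi-\pi'(s_i)]_+$ has mean at most $1/Z$. The messages $u^R(\bs)_{i\to j}$ and $w'_{i\to j}$ are the same increasing Lipschitz function of $\phi$ and of $\pi'(s_i)$ respectively. Finally, the marginal of $\nu_w$ has density at most $\exp(2J)$ with respect to $\pi$. The second statement follows by reversing all signs.
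\end{pf}

We need one property of the derivatives $D_{ab}$ at a cavity solution. Let $\bar D_{ab}$ be the supremum of the same derivative as the input at $b$ ranges over $[-J,J]$, the other inputs being fixed. A change at $b$ decays by a factor $\lambda$ at each step towards $a$, and $|f_{ij}''|\le2f_{ij}'$. Hence
\begin{equation}
D_{ab}\le\bar D_{ab}\le\exp[4J/(1-\lambda)]\,D_{ab}.
\label{eq:dist}
\end{equation}
Given the part of the tree above the edges $b$, their branches are independent, so $\bar D_{ab}$ is independent of the branch of $b$.

\begin{lemma}
Let $u$ be a stable cavity solution at field $\theta$. There are $\delta,\alpha>0$ with the following properties.

(a) For $\theta'$ near $\theta$, iteration of $\Phi_{\theta'}$ takes every cavity function within $\delta$ of $u$ to one stable cavity solution $u[\theta']$. This lies above $u$ if $\theta'>\theta$, lies below $u$ if $\theta'<\theta$, and tends to $u$ as $\theta'\to\theta$.

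(b) If $w$ is realizable and $\|w-u\|\le\alpha$, then $\Phi_\theta^nw\to u$.

(c) No other Gibbs law in $\cM$ lies near $\nu_u$, and $P_ts_o\to\langle s_o\rangle_{\nu_u}$ in $L^2(\nu_u)$.
\end{lemma}

\begin{pf}
(a) By (\ref{eq:dist}) we can fix $n$ with $\E\sum_b\bar D_{ab}<1/4$. Take cavity functions $w,w'$ within $\delta$ of $u$, and change the inputs of $\Phi_{\theta'}^n$ from $w$ to $w'$ one at a time. The change at $b$ costs at most $|w_b-w'_b|$ times a supremum of derivatives that does not involve the branch of $b$. As $\delta\to0$ and $\theta'\to\theta$, the expected sum of these suprema tends to $\E\sum_b\bar D_{ab}$ by dominated convergence, uniformly in $w,w'$. So $\Phi^n_{\theta'}$ contracts the $\delta$-ball by a factor $1/2$, and maps it to itself when $\theta'$ is close enough to $\theta$. The fixed point is the limit of the monotone sequence $\Phi_{\theta'}^\ell u$, and is within $2\|\Phi^n_{\theta'}u-u\|$ of $u$. At this fixed point the same independence gives $\chi_{n+\ell}\le\chi_\ell/2$, so it is stable.

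(b) Fix $\theta'>\theta$ as in (a). By (\ref{eq:excess}) and Lemma 2, $\bar w=\limsup_n\Phi_\theta^nw$ is at most $u[\theta']$ when $\alpha$ is small. Since $\bar w\le\Phi_\theta\bar w$, we get $\bar w\le\Phi_\theta^\ell u[\theta']\to u$. The lower limit is treated in the same way.

(c) Lemma 3 and (a) give $\|u^R(\bs)-u\|\to0$ under $\nu_u$. Fix $R$ for which this norm is below $\alpha$. It stays below $\alpha$ for nearby laws. If such a law is Gibbs, then $u^\infty(\bs)=u$ by (b), so the law is $\nu_u$. We also see that $\nu_u$ has trivial tail on almost every tree. For the dynamics restricted to a finite set containing $i$, the spectral theorem bounds the squared $L^2(\nu_u)$ norm of $(1-K_i)P_ts_o$ by $1/t$. This bound and self-adjointness pass to the infinite tree. The $L^2$ limit of $P_ts_o$ is then invariant under every $K_i$, hence tail measurable, hence constant given $\T$.
\end{pf}

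\begin{pf}[Proof of Theorem 1]
Run the dynamics $\bs^\theta(t)$ on $\T$ for all fields, with the same initial spins, clocks and uniform random numbers. We call these the noise. Then $\bs^\theta(t)$ increases with $\theta$. We claim that, for $\theta'=\theta+\epsilon>\theta$, every limit law of $(\bs,\bs')=(\bs^\theta(t),\bs^{\theta'}(t'))$ as $t,t'\to\infty$ satisfies
\begin{equation}
u^\infty(\bs)\le u^\infty(\bs'),
\label{eq:order}
\end{equation}
each side being computed at its own field. No relation between $t$ and $t'$ is assumed.

These limit laws are realizable and have Gibbs marginals. They form a connected set, being a decreasing intersection of compact connected sets. On it consider the continuous function $v_R=\|(u^R(\bs)-u^R(\bs'))_+\|$. If $v_R\le\alpha$, with $\alpha$ from Lemma 2, then (\ref{eq:order}) holds. Conversely, suppose (\ref{eq:order}). Iterating $\Phi_{\theta+\epsilon/2}$ from its two sides gives solutions $w,w'$ at the intermediate field, with $u^\infty(\bs)\le w\le w'\le u^\infty(\bs')$. Here $w$ is determined by the tail of $\bs$, and $w'$ by that of $\bs'$. Lemma 3, applied to each marginal given its tail, yields $v_R\le C\lambda^R/\epsilon$. Fix $R$ so large that this bound is below $\alpha/2$. Then $v_R$ takes no value in $(\alpha/2,\alpha]$. It vanishes at limits taken along $t=t'$, so by connectedness $v_R\le\alpha/2$ throughout. This proves (\ref{eq:order}).

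Let $\bar u(\theta)$ be the set of values of $\E\sum_{j\in\partial o}u^\infty(\bs)_{j\to o}$ over the limit points of $\mu_t$. By (\ref{eq:order}), all values at $\theta$ lie below all values at any $\theta'>\theta$. Outside a countable set of fields, $\bar u$ is therefore single valued and continuous. We call such fields regular.

Let $\theta$ be regular. In any joint limit, (\ref{eq:order}) places $u^\infty(\bs)$ between solutions at fields $\theta\pm\epsilon$ whose distance is $o(1)$ as $\epsilon\to0$, uniformly over the limits. This has two consequences. By Lemma 3, $\|u^R(\bs)-u^\infty(\bs)\|\to0$ uniformly over the limit points of $\mu_t$. Also, in any limit of $(\bs^\theta(t),\bs^\theta(t'))$ the two components have the same $u^\infty$. Completeness of $L^1$ now gives an equivariant function $u_\theta$ of the tree and the noise with
\begin{equation}
\lim_{R\to\infty}\limsup_{t\to\infty}\|u^R(\bs^\theta(t))-u_\theta\|=0.
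\label{eq:cauchy}
\end{equation}
It is a solution, and it is increasing and $L^1$-continuous on the regular fields.

To see that it is a cavity solution, take regular fields $\theta_-<\theta<\theta_+$, and approximate $u_\theta$ by a function $w$ of the tree and the noise within a fixed distance of the edge. If the approximation is good enough, Lemma 2 gives
\[
u_{\theta_-}\le\limsup_n\Phi_\theta^nw\le u_{\theta_+}.
\]
On each edge, the middle term depends only on the branch and on the noise arbitrarily deep inside it. By Kolmogorov's zero-one law it is a cavity function. Letting $\theta_\pm\to\theta$ shows that $u_\theta$ is one too. By (\ref{eq:cauchy}), every limit point of $\mu_t$ is a Gibbs law with $u^\infty(\bs)=u_\theta$. Hence $\mu_t\to\nu_{u_\theta}$.

For almost every regular $\theta$, the monotone function $\bar u$ has a finite derivative. For regular $\theta'>\theta$ we have $u_{\theta'}\ge\Phi_{\theta'}^nu_\theta\ge u_\theta$. Let $f'_b$ be the derivative of the message on $b$ with respect to the field at its source. Fatou's lemma, (\ref{eq:dist}) and independence give
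\[
\bar u'(\theta)\ \ge\ c\sum_{\ell<n}\E\sum_{b\text{ at depth }\ell}D_{ab}f'_b\ \ge\ C^{-1}\,\E[f'_a]\sum_{\ell<n}\chi_\ell .
\]
Since $\E f'_a>0$, the solution $u_\theta$ is stable. Now take regular $\theta_\pm$ close enough to $\theta$ that Lemma 4(a) applies to $u_{\theta_\pm}$ and to all $\theta'\in(\theta_-,\theta_+)$. By (\ref{eq:order}), each limit point at $\theta'$ has $u_{\theta_-}\le u^\infty(\bs)\le u_{\theta_+}$. Iterating $\Phi_{\theta'}$ gives $u^\infty(\bs)=u[\theta']$. We take for $\Theta$ the union of these intervals.

Finally, for $t'-t\ge T$ the Markov property replaces $s_o(t')$ in $\E\,s_o(t)s_o(t')$ by $(P_Ts_o)(\bs(t'-T))$. By Lemma 4(c) and $\mu_t\to\nu_u$, this is $L^1$-close to $\langle s_o\rangle_{\nu_u}$ when $T$ and then $t'$ are large. Also $\E[s_o(t)\langle s_o\rangle_{\nu_u}]\to\E\langle s_o\rangle_{\nu_u}^2$.
\end{pf}

We turn to the closure, and fix a stable cavity solution $u$ with $\mu_t\to\nu=\nu_u$. The replacement steps of DRT destroy the monotone coupling, so we work with free energies. For a realizable profile of magnetizations $M_i\in[-1,1]$, the Bethe free energy is
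\begin{equation}
\cB(M)=\E\Big[-S(M_o)-(\theta+\theta_o)M_o+\frac12\sum_{j\in\partial o}\psi_{oj}(M_o,M_j)\Big].
\end{equation}
Here $S(M_o)$ is the entropy of a spin with mean $M_o$. The term $\psi_{ij}$ is the minimum of $I(s_i;s_j)-J_{ij}\langle s_is_j\rangle$ over pair laws with the given means, $I$ being mutual information. We put $M_i^*=\langle s_i\rangle_\nu$.

\begin{lemma}
The sets $\cG_N$ can be chosen so that the following holds. If $\bOmega(\bs)\to\mu$ in probability under laws $\pi_N$, then $\liminf F(\pi_N)\ge\cB(M)$, where $M_o=\mu(s_o|\T)$.
\end{lemma}

\begin{pf}
We use the coloured pairing model of \cite{BC}. Colour each half-edge by its bond and by the two weighted trees of non-backtracking walks of length $n$, on its own side and on its partner's side. Any pairing that joins each colour to its reverse reproduces all the colours, by induction on the length. Given the colours, the pairing is therefore uniform within each pair of reverse colours, independently for different pairs.

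Fix finitely many such classes of edges, and a finite partition of the vertices according to their fields and colours. For a fixed $\bs$, Stirling's formula shows that a class of $N'$ edges has empirical pair law $\xi$ with probability at most $\exp[-N'I(\xi)+O(\log N)]$. For a colour equal to its reverse, $\xi$ is symmetrized. A class of $N''$ vertices has at most $\exp[N''S(x)]$ states of magnetization $x$. There are polynomially many possible statistics. By Markov's inequality, with probability tending to one, the number of states with each of them is at most $\exp\sqrt N$ times the product of these factors. By a diagonal choice, we let $\cG_N$ satisfy each of these countably many requirements for all large $N$.

The count bounds $S(\pi_N)$ up to $o(N)$. Enlarge the finite families of classes, and then let $n\to\infty$. Martingale convergence gives
\[
\limsup N^{-1}S(\pi_N)\le\E\Big[S(M_o)-\frac12\sum_{j\in\partial o}I(s_o;s_j)\Big],
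\]
with $I$ computed under $\mu$ given $\T$. Adding the energy proves the claim.
\end{pf}

\begin{lemma}
There is $\alpha_*>0$ such that $\cB(M)\ge\cB(M^*)$ for every realizable $M$ with $\E|M_o-M_o^*|\le\alpha_*$.
\end{lemma}

\begin{pf}
For means in $(-1,1)$, the minimizer in $\psi_{ij}$ is proportional to $\exp(J_{ij}s_is_j+h_{i\to j}s_i+h_{j\to i}s_j)$. Put $w_{i\to j}=f_{ij}(h_{i\to j})$. Legendre duality gives $\partial\psi_{ij}/\partial M_i=h_{i\to j}-\atanh M_i=-w_{j\to i}$. The Jacobian of the two fields with respect to the two means is the inverse of the covariance matrix. So $w_{i\to j}$ increases with $M_i$ and decreases with $M_j$. In particular $\cB$ is submodular, as is known for finite graphs \cite{WJ}. Its gradient $\zeta$ satisfies
\begin{equation}
\zeta_i=\atanh M_i-\theta-\theta_i-\sum_{k\in\partial i}w_{k\to i},\qquad h_{i\to j}=\theta+\theta_i+\zeta_i+\sum_{k\in\partial i\setminus j}w_{k\to i}.
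\label{eq:zeta}
\end{equation}
Truncating $M$ to $|\atanh M_i|\le|\theta+\theta_i|+Jk_i+1$ does not increase $\cB$, because $\psi_{ij}$ is $J$-Lipschitz in each argument. We impose this bound throughout. Then $\zeta_o=O(1+k_o)$, and we may differentiate under the expectation.

Let $M^\pm$ be the profiles of $u^\pm=u[\theta\pm\epsilon]$. They have $\zeta=\pm\epsilon$. By compactness, $\cB$ has a minimizer among realizable profiles with $M^-\le M\le M^+$. At this minimizer, $\zeta_i>0$ forces $M_i=M_i^-$, since otherwise we could lower $M_i$. But $M_i=M_i^-$ and $M\ge M^-$ give $\zeta_i\le-\epsilon$. The case $\zeta_i<0$ is excluded likewise. So $\zeta=0$ and $w$ is a solution. For small $\epsilon$ it is close to $u$, and Lemma 4(b) gives $M=M^*$. Fix such an $\epsilon$.

Next minimize $\cB$ subject to $M\ge M^+$ and $\E(M_o-M_o^+)\le\alpha_*$. Where $M_i>M_i^+$ we must have $\zeta_i\le0$. Where $M_i=M_i^+$ we have $w_{i\to j}\le u^+_{i\to j}$ by monotonicity. By (\ref{eq:zeta}), $x=(w-u^+)_+$ obeys $x\le\Gamma x$ in both cases. Its norm tends to zero with $\alpha_*$, so for small $\alpha_*$ Lemma 2 gives $w\le u^+$. Now $\zeta_i\le0$ implies $M_i<M_i^+$, so the minimizer is $M^+$. The corresponding statement holds below $M^-$.

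For $M$ as in the lemma, submodularity therefore gives
\[
\cB(M)\ge\cB(M\wedge M^+)+\cB(M\vee M^+)-\cB(M^+)\ge\cB(M\wedge M^+).
\]
In the same way $\cB(M\wedge M^+)\ge\cB((M\wedge M^+)\vee M^-)$, which is at least $\cB(M^*)$.
\end{pf}

A state could still look locally like $\nu$ while storing enough free energy, in long-range correlations, to escape later. We exclude this using the random-order chain rule for entropy, as in \cite{AP}.

\begin{lemma}
For every $\eta>0$ there is $\delta>0$ with the following property. If $\bOmega(\bs)\to\mu$ in probability under $\pi_N$, with $d(\mu,\nu)\le\delta$ and $\cD(\pi_N)\le\delta$, then $\limsup F(\pi_N)\le\cB(M^*)+\eta$.
\end{lemma}

\begin{pf}
Work first under $\nu$ on a fixed tree. Let $a$ and $b$ be the last and first edges of the path from $k$ to $i$. Then $\Cov(s_i,s_k)=(1-M_i^{*2})D_{ab}f_b'$, so stability makes $\sum_k\Cov(s_i,s_k)$ finite almost surely. For $i\ne k$ and any finite set $A$,
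\begin{equation}
I(s_i;s_k|\bs_A)\le C_i\langle\Cov(s_i,s_k|\bs_A)\rangle\le C_i\Cov(s_i,s_k).
\label{eq:info}
\end{equation}
For the first step, the mutual information of two spins is at most their squared correlation coefficient. The conditional covariance lies between zero and the conditional variance of $s_k$, and for $i\notin A$ the conditional variance of $s_i$ is at least $1/C_i=\cosh^{-2}(|\theta+\theta_i|+Jk_i)$. The second step is the law of total covariance with FKG.

Order the vertices by i.i.d.\ uniform labels. Let $I_{ik}$ be the mutual information of $s_i$ and $s_k$ given all spins earlier than $k$. We claim that
\[
I(s_i;\text{spins earlier than }i)=\sum_{k\ne i}I_{ik},\qquad
I(s_i;s_j)=\sum_{k\text{ on the side of }j}I_{ik}+\sum_{k\text{ on the side of }i}I_{jk}
\]
for neighbours $i,j$. If only a finite set of spins is revealed, the first identity is the chain rule. The second also telescopes: by the Markov property, revealing $k$ on the side of $j$, including $k=j$, lowers $I(s_i;s_j|\bs_A)$ by exactly $I(s_i;s_k|\bs_A)$. Both extend to the tree by martingale convergence, dominated by (\ref{eq:info}). Mass transport now shows that the mean entropy of $s_o$ given the earlier spins is
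\[
S^*=\E\Big[S(M_o^*)-\frac12\sum_{j\in\partial o}I(s_o;s_j)\Big].
\]
Let $S_R$ be the mean entropy of $s_o$ given the earlier spins and all spins beyond distance $R$. On a fixed tree, (\ref{eq:info}) bounds the additional information by $C_o\sum_k\Cov(s_o,s_k)$, summed over the sphere of radius $R+1$. By bounded convergence, $S_R\to S^*$.

On the finite graph, the chain rule in random order bounds $S(\pi_N)$ below by the sum over $i$ of the entropy of $s_i$, given the earlier spins and all spins outside the ball $\Lambda_i$ of radius $R$. For tame $i$, a bounded number of sweeps of the $K_k$, $k\in\Lambda_i$, approximates the heat-bath update $K_{\Lambda_i}$ of the ball to any fixed accuracy. Each $k$ lies in at most $L$ such balls. By Pinsker's inequality, the total variation distance between $\pi_N$ and $\pi_NK_{\Lambda_i}$, averaged over tame $i$, thus tends to zero with $\delta$. The conditional entropy of one spin is uniformly continuous in total variation. Under $\pi_NK_{\Lambda_i}$ it is the expectation of a bounded local function, whose mean under $\nu$ is $S_R$. Taking $R$ large, then $L$ large, then $\delta$ small gives $\liminf N^{-1}S(\pi_N)\ge S^*-\eta/2$. This suffices, because the energy is continuous on $\cM$ and $\cB(M^*)$ is the energy of $\nu$ minus $S^*$.
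\end{pf}

\begin{pf}[Proof of Theorem 2]
We first show that $\nu$ is asymptotically stable in $\cM$. By Lemma 4(c) there are $T,\rho_0>0$ such that the closed ball of radius $\rho_0$ about $\nu$ contains no other Gibbs law, and all its members satisfy
\begin{equation}
\mu\big(|P_Ts_o-M_o^*|\big)\le\alpha_* .
\label{eq:near}
\end{equation}
Take $0<\rho\le\rho_0$. By compactness there is $\kappa>0$ with $\int_0^T\Delta(\mu P_t)\,\rmd t\ge\kappa$ whenever $d(\mu,\nu)=\rho$. Take $\delta<\rho$ from Lemma 7 with $\eta=\kappa/2$. Since $F$ is bounded, there is $T_1$ such that the true dynamics, from any state, has $\cD\le\delta$ at some time in $[0,T_1]$.

Let $\mu$ be so close to $\nu$ that its orbit stays within $\delta$ of $\nu$ until time $T_1$. Lemma 7, along a subsequence on which the times of small dissipation converge, gives $\cF(T_1)\le\cB(M^*)+\kappa/2$. Suppose that the orbit reached distance $\rho$ at a later time $t$. Then (\ref{eq:diss}) would give $\cF(t+T)\le\cB(M^*)-\kappa/2$. But by (\ref{eq:near}) the profile of $\mu P_{t+T}$ is within $\alpha_*$ of $M^*$, so Lemmas 5 and 6 give $\cF(t+T)\ge\cB(M^*)$. The orbit therefore stays in the ball. Its limit points are Gibbs, so it converges to $\nu$.

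Now let $\eta>0$. By asymptotic stability and compactness there are $\rho<\eta$ and $T_2$ such that every orbit starting within $\rho$ of $\nu$ stays within $\eta$, and is within $\rho/4$ from time $T_2$ onwards. Enlarge $T_2$ so that also $d(\mu_t,\nu)\le\rho/4$ for $t\ge T_2$. Apply Lemma 1 with accuracy $\rho/4$ on successive windows of length $T_2$. In the first window $\bOmega(\bs(t))$ follows $\mu_t$, and it ends within $\rho/2$ of $\nu$. If a later window starts within $\rho/2$ of $\nu$, its initial statistics are within $o(1)$ of a member of $\cM$ in the $\rho$-ball. Except with probability $\exp(-\gamma N)$, the process then stays within $2\eta$ of $\mu_t$ and again ends within $\rho/2$ of $\nu$. A union bound covers $\exp(\gamma N/2)$ windows. Since the degrees are uniformly integrable, closeness in $d$ gives closeness of $m$ and $e$.
\end{pf}

In summary, for disordered ferromagnets on random graphs in a generic field, a quench ends in a single stable RS state, and any prescribed accuracy is achieved by a finite level of DRT for the entire relaxation. The proof covers every bounded local observable. It also covers any other rule for replacing the state by one with the same $\bOmega_r$, since Lemma 1 never uses the uniform distribution. The success of the hierarchy thus does not rest on equipartitioning being true of the actual dynamics. Our arguments use compactness and give no rate in $t$ or $r$. They also do not decide whether a given field, such as the zero field with $m_0\neq0$, belongs to $\Theta$. For bonds of both signs Lemma 1 still holds, but the ordering (\ref{eq:order}) is lost, and the glassy detour suggested in \cite{HPCS} for the $\pm J$ model is not excluded.

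\end{document}
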